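# Total variation image recovery without injectivity: uniqueness for inpainting and related problems

Claude

*Autonomous unpublished manuscript*

**Summary.** Chambolle and Lions proved that noise-constrained total variation (TV) minimization has a unique solution when the degradation operator is injective. In the plane we reach the same conclusion, for the same data and the same positive noise levels, under a weaker assumption. It allows null spaces with a unique continuation property, and operators that erase suitably shaped parts of the image. In particular, TV inpainting with a positive noise level has exactly one solution if each hole is relatively compact and piecewise $C^2$, with total concave curvature less than $2\pi$, corners not counted. This covers all interior polygonal holes, and the bound is sharp. On a rectangle, uniqueness holds for every pixel mask that contains no full row or column. For an arbitrary compact mask it holds for a dense $G_\delta$ set of data. In dimension $N\ge3$ we prove it for interior convex or polyhedral holes and data in $L^q$, $q>N$.

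*Mathematics Subject Classification (2020):* 49Q20, 49N45, 68U10

## 1. Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded connected Lipschitz open set, and let $J(u)=|Du|(\Omega)$. The method of Rudin, Osher and Fatemi [18] estimates an image $u$ from a noisy observation $u_0$ of $Au$, where $A$ is linear, by solving

$$\text{Minimize } J(u)\quad\text{with}\quad\int_\Omega Au=\int_\Omega u_0\quad\text{and}\quad\int_\Omega|Au-u_0|^2=\sigma^2.\tag{1}$$

The penalized form of this problem is

$$\text{Minimize } J(u)+\frac\lambda2\|Au-u_0\|_2^2.\tag{2}$$

With $p=N/(N-1)$, Chambolle and Lions [5] assume the following.

**H1.** $A$ is a bounded linear operator of $L^p(\Omega)$, $A1=1$, and $u_0$ lies in the $L^2$-closure of $L^2(\Omega)\cap A(\mathrm{BV}(\Omega))$.

**H2.** $0<\sigma\le\min_{c\in\mathbb R}\|u_0-c\|_2$.

They prove [5, Theorem 2.1] that (1) has solutions, that these share the same $Au$, and that they minimize (2) for some $\lambda\ge0$. Uniqueness of $u$ is obtained when $A$ is injective, as in Acar and Vogel [1]. Our purpose is to weaken this last assumption while keeping uniqueness for *every* datum.

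The basic non-injective problem is inpainting [7]. The image is lost on a measurable mask $M$ and observed on $O=\Omega\setminus M$, with $|O|>0$:

$$\text{Minimize } J(u)\quad\text{with}\quad\int_Ou=\int_Ou_0\quad\text{and}\quad\int_O|u-u_0|^2=\sigma^2.\tag{3}$$

Let $A_Mu$ equal $u$ on $O$, and equal the mean of $u|_O$ on $M$. If $u_0\in L^2(O)$ is extended in the same way, then H1 holds and (3) is exactly (1) with $A=A_M$.

For inpainting, uniqueness is known on the observed set. It extends to the mask when $J$ is replaced by a functional with a strictly convex integrand and a minimizer belongs to $W^{1,1}$; see [17] and its references. Exact interpolation ($\sigma=0$) is the least gradient problem. It has a unique solution for continuous boundary values on a strictly convex hole [22], but it can have several for discontinuous values, even on a disc or a square [6], [13].

For general $A$, a standard sufficient condition is injectivity on the cone associated with a dual certificate [8, Sect. 2.4]; this condition depends on the datum. Other uniqueness results treat polyhedral norms in finite dimension [21], or the mass of a vector measure in place of $J$ [3]. We know of no earlier result giving uniqueness for (3) for all data, even when the mask is a disc.

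We show that the classical ambiguity disappears as soon as $\sigma>0$. The level lines of a solution then have curvature in $L^2$, so they have no corners. Level lines of two solutions can separate only at a cusp, and they can open a cusp only by bending along a concave part of the boundary of the mask. Enclosing a region in this way requires a total turning of at least $2\pi$.

We borrow the description of level sets through a subgradient from [4], [14], the existence of flat zones from the study of staircasing [15], and the flatness of level lines from [2], [12]. Górny [13] studied the region between level sets of two solutions, with its alternating sides, in the least gradient problem.

Section 2 contains the main theorem and its proof. Section 3 treats higher dimensions, Sect. 4 treats arbitrary compact masks, and Sect. 5 gives counterexamples. We first state the assumptions that replace injectivity.

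**H3.** There is a measurable $M\subset\Omega$, with $O=\Omega\setminus M$ of positive measure, such that:

- (a) $Aw=0$ for every $w\in L^p(\Omega)$ that vanishes a.e. in $O$;
- (b) if $w\in\mathrm{BV}(\Omega)$, $Aw=0$, and $w$ is constant on a ball $B\subset\Omega$ with $|B\cap O|>0$, then $w=0$ a.e. in $O$.

*Remark 1.* The operator $A_M$ satisfies H3. With $M=\emptyset$, so does every injective operator, and every $A$ with $A1=1$ whose null space consists of real-analytic functions. Planar examples are a periodic blur that cancels finitely many frequencies, and the orthogonal projection whose null space is the space of harmonic $L^2$ functions with zero mean.

Let $D$ be the largest open subset of $\Omega$ with $|D\cap O|=0$. Its connected components are the *holes* of $M$. When $N=2$, a boundary point $x$ of a hole $D_0$ is a *dent of direction* $e\in S^1$ if, for some $r>0$,

$$\{y:\ 0<|y-x|<r,\ (y-x)\cdot e\ge0\}\subset D_0.$$

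We call $D_0$ *admissible* if there is a countable set $\mathcal N$ such that, for uncountably many $e\in S^1$, at most one point outside $\mathcal N$ is a dent of direction $e$ or $-e$.

*Remark 2.* A convex hole has no dents, so it is admissible. Suppose next that $D_0$ is piecewise $C^2$: its boundary consists of finitely many compact $C^2$ arcs meeting only at end points, with $D_0$ on one side of each. Let $\kappa$ be their curvature, positive where $D_0$ is convex. Then $D_0$ is admissible if

$$\int_{\partial D_0}\kappa^-\,ds<2\pi,\tag{4}$$

where the integral is over the open arcs, so that corners do not contribute.

Indeed, let $\mathcal N$ be the set of end points. At any other dent, $\kappa\le0$ and the direction is the inner normal. By the area formula, the number of points with $\kappa\le0$ and inner normal $\pm e$ has integral $2\int\kappa^-<4\pi$ over $e\in S^1$. This number is therefore at most one on a set of positive measure. For finite unions of polygons and discs, the integral in (4) is zero.

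When $\Omega$ is a rectangle, let $\mathbb T$ be the flat torus made of four mirror copies of $\Omega$. Sets and functions extend to $\mathbb T$ by reflection, and holes in $\mathbb T$ are defined as above. A *band* is a nonempty open subrectangle of $\Omega$, with sides parallel to those of $\Omega$, that joins two opposite sides.

**H4.** One of the following holds:

- (a) every hole of $M$ is admissible and relatively compact in $\Omega$;
- (b) $\Omega$ is a rectangle, $D$ contains no band, and every hole of the reflected mask in $\mathbb T$ is admissible.

## 2. Uniqueness for (1) in the plane

**Theorem 2.1.** *Let $N=2$ and assume H1, H3 and H4. Then (1) has exactly one solution for every $\sigma$ satisfying H2, and (2) has exactly one minimizer for every $\lambda>0$.*

For injective $A$ we take $M=\emptyset$, so that H4 is vacuous, and recover the planar uniqueness statement of [5]. Remark 2 gives the following special cases.

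**Corollary 2.1.** *Let $N=2$, $u_0\in L^2(O)$ and $0<\sigma\le\min_c\|u_0-c\|_{L^2(O)}$. Then (3) has exactly one solution in each of these cases:*

1. *Every hole is relatively compact in $\Omega$, and is either convex or piecewise $C^2$ with (4).*
2. *$\Omega$ is a rectangle divided into a finite grid of pixels, $M$ is a union of pixels, and every row and every column contains an observed pixel.*

The rest of this section proves Theorem 2.1.

### 2.1. Level sets of the solutions

Here and in Sect. 2.2 the dimension is arbitrary. We assume H1 and H3, and that either $A$ is bounded from $L^p$ into $L^2$ (which is automatic if $N=2$) or $A=A_M$.

By [5, Sect. 2], both problems have solutions. Two solutions $u,v$ of the same problem minimize (2) for one $\lambda\ge0$, and they satisfy $Au=Av$ and $\int Au=\int u_0$. Fix such a pair.

If $A$ is bounded into $L^2$, put $\eta=\lambda A^*(u_0-Au)\in L^N(\Omega)$. If $A=A_M$, put $\eta=\lambda(u_0-u)\chi_O$. In both cases $\eta=0$ a.e. in $M$, and

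$$\int_\Omega\eta\phi\le J(\phi)\quad\text{for all }\phi\in\mathrm{BV}(\Omega)\text{ with }A\phi\in L^2,\tag{5}$$

with equality for $\phi=u$ and $\phi=v$. The inequality follows by comparing $u$ with $u+s\phi$ in (2) and letting $s\downarrow0$. The equalities follow by comparison with $(1\pm s)u$ and $(1\pm s)v$.

In particular $\int\eta=0$, and $\Phi(S)=P(S;\Omega)-\int_S\eta$ is nonnegative, where $P$ denotes perimeter. The coarea formula and Fubini's theorem give

$$0=J(u)-\int_\Omega\eta u=\int_{\mathbb R}\Phi(\{u>t\})\,dt.$$

Thus almost all superlevel sets of $u$, and likewise of $v$, belong to $\mathcal L=\{S:\Phi(S)=0\}$. By submodularity of the perimeter, $\mathcal L$ is closed under finite unions and intersections.

Let $U$ be $\Omega$ or $\mathbb T$. We say that $E$ *has curvature* $\eta$ in $U$ if it minimizes $P(S;U)-\int_S\eta$. Its complement then has curvature $-\eta$. When $\eta\in L^N$, the following density estimates hold [12]; see also [4], [14]. The set $E$ has an open representative with $|\partial E|=0$, and for every compact $K\subset U$ there are $c,r_0>0$ such that

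$$\min\{|B_r(x)\cap E|,\ |B_r(x)\setminus E|\}\ge cr^N\qquad(x\in K\cap\partial E,\ r\le r_0).\tag{6}$$

We always use this representative. It consists of the points having a neighbourhood contained in $E$ up to a null set. Closures and boundaries are taken in $U$.

### 2.2. Uniqueness outside the mask

**Lemma 2.1.** *We have $u=v$ a.e. in $O$.*

*Proof.* This is immediate if $A=A_M$, so assume $\eta\in L^N$. If $S\in\mathcal L$ and $0<|S|\le|\Omega|/2$, the relative isoperimetric inequality gives

$$c|S|^{1/p}\le P(S;\Omega)=\int_S\eta\le\|\eta\|_{L^N(S)}|S|^{1/p}.$$

Hence the positive measures of members of $\mathcal L$ are bounded away from zero. The family $\mathcal L$ contains $\Omega$. It is compact in $L^1$, because its perimeters are bounded by $\|\eta\|_1$ and $\Phi$ is lower semicontinuous. It therefore has a member $E_0$ of least positive measure.

For a.e. $t$, the set $E_0\cap\{u>t\}$ lies in $\mathcal L$, so it has measure $0$ or $|E_0|$. Thus $u$ is constant on $E_0$, and so is $v$.

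Moreover $|E_0\cap O|>0$. Otherwise $P(E_0;\Omega)=\int_{E_0}\eta=0$, so $E_0=\Omega$ and $|O|=0$. Being open, $E_0$ contains a ball $B$ with $|B\cap O|>0$. We conclude by applying H3(b) to $u-v$. □

Suppose from now on that $u\ne v$. We can choose $t$ such that

$$E=\{u>t\}\cap\{v>t\},\qquad F=\{u>t\}\cup\{v>t\}$$

belong to $\mathcal L$ and $|F\setminus E|>0$. By Lemma 2.1, they agree a.e. in $O$.

We take $U=\Omega$, except under H4(b), where we reflect $E,F,M,\eta$ and take $U=\mathbb T$. The reflected sets have curvature $\eta$ in $\mathbb T$. Indeed, the energy of any subset of $\mathbb T$ is at least the sum of its four nonnegative energies in the copies of $\Omega$. The reflected sets have no jump across the mirror lines, so their energy is zero. In this case $D$ will refer to the reflected mask.

Whenever (6) holds for $E$ and $F$, in particular when $N=2$, the set $F\setminus\overline E$ is open, nonempty and contained in $D$. Fix a connected component $G$ of it, and let $D_0$ be the hole containing $G$. Split $\partial G$ into

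$$\Gamma_E=\partial G\cap F\subset\partial E,\qquad\Gamma_F=\partial G\setminus\overline E\subset\partial F,\qquad Z=\partial G\cap\partial E\cap\partial F,$$

and put $\Gamma=\Gamma_E\cup\Gamma_F$. The substitution

$$(E,F,\eta)\longmapsto(U\setminus\overline F,\ U\setminus\overline E,\ -\eta)\tag{7}$$

preserves $G$ and exchanges $\Gamma_E$ with $\Gamma_F$.

### 2.3. Study of one level line

We return to $N=2$. By H4, $\overline G$ has a compact neighbourhood $K$ in $U$. The next two lemmas hold for any set $E$ with curvature $\eta\in L^2(U)$. The first is known (see [2]).

**Lemma 2.2.** *Let $x_k\in K$, $r_k\to0$ and $\operatorname{dist}(x_k,\partial E)=O(r_k)$. A subsequence of $E_k=(E-x_k)/r_k$ converges to an open half-plane $H$, in the following sense. Every compact subset of $H$ is eventually contained in $E_k$, and every compact subset of $\mathbb R^2\setminus\overline H$ is eventually disjoint from $\overline{E_k}$.*

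*Proof.* The curvature of $E_k$ is $r_k\eta(x_k+r_k\,\cdot)$, which tends to zero in $L^2_{\rm loc}$. Comparing $E_k$ with $E_k\setminus B_R$ bounds the perimeters locally. A subsequence therefore converges in $L^1_{\rm loc}$, and the usual cut-and-paste argument [11, Lemma 9.1] shows that the limit is locally perimeter minimizing in $\mathbb R^2$.

By (6), neither the limit nor its complement is null, so the limit is a half-plane [11, Theorem 17.3]. By (6) again, $\partial E_k$ eventually avoids every compact set disjoint from $\partial H$. This gives the stated convergence. □

Arguing by contradiction, we obtain a uniform version. For each $\varepsilon>0$ there is $r_\varepsilon>0$ such that, for $x\in K\cap\partial E$ and $r\le r_\varepsilon$, some unit vector $n=n(x,r)$ satisfies

$$\begin{gathered}C(x,r):=\{y\in B_r(x):(y-x)\cdot n<-\varepsilon r\}\subset E,\\(y-x)\cdot n\le\varepsilon r\quad\text{for all }y\in E\cap B_r(x).\end{gathered}\tag{8}$$

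**Lemma 2.3.** *Let $\varepsilon\le1/10$, $x\in\partial E$, $\rho\le r_\varepsilon$ and $B=B_\rho(x)\subset K$. Assume that $\eta=0$ a.e. in $B\setminus E$. Then $E\cap B_{\rho/4}(x)$ is convex, and $\partial E$ is a $C^1$ curve near $x$. Its outer normal at $x$ makes an angle at most $\arcsin\varepsilon$ with $n(x,\rho)$.*

*Proof.* We first show that the components of $E\cap B$ are convex. Let $T\subset B$ be a closed nondegenerate triangle with two closed sides in $E$. Let $I$ be the third side, $n_I$ its outer normal, and $f=1-\chi_E$ in the interior $T^\circ$. Comparing $E$ with $E\cup T$ and then using the Gauss–Green formula, we get

$$|Df|(T^\circ)\le\int_If\,d\mathcal H^1=n_I\cdot Df(T^\circ).$$

Hence $Df=n_I|Df|$, and $f$ is constant on almost every segment parallel to $I$. Since $f$ vanishes near the other two sides, $T^\circ\subset E$.

Now suppose that $[a,b]$ and $[b,c]$ lie in $E\cap B$. Prolonging them slightly beyond $a$ and $c$, we deduce that $[a,c]\subset E$. Induction along polygonal paths shows that each component is convex.

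Next we show that only one component meets $B_{\rho/4}(x)$. By (8), a disc in $E\cap B_r(x')$ with radius greater than $2\varepsilon r$ has its centre in $C(x',r)$. The cap $C(x'',r')$ contains a disc of radius $(1-\varepsilon)r'/2$. So it meets $C(x',r)$ whenever $B_{r'}(x'')\subset B_r(x')$ and $r'\ge r/2$.

Given $y\in E\cap B_{\rho/4}(x)$, let $x'$ be a nearest point of $\partial E$, and let $d=|y-x'|<\rho/4$. Then $y\in C(x',2d)$. Increase the radius from $2d$ to $\rho/2$ by factors at most two, and then pass to $C(x,\rho)$, noting that $B_{\rho/2}(x')\subset B$. This gives a chain of intersecting caps in $E\cap B$. Thus $y$ lies in the component $V$ that contains $C(x,\rho)$.

Consequently $E\cap B_{\rho/4}(x)=V\cap B_{\rho/4}(x)$ is convex. By Lemma 2.2, the tangent cones of $V$ at boundary points near $x$ are half-planes, so its boundary is $C^1$ there. The angle bound holds because the tangent half-plane at $x$ contains $C(x,\rho)$. □

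### 2.4. Study of the region between two level lines

Lemma 2.3 applies to $E$ at each point of $\Gamma_E$, and to $U\setminus\overline F$ at each point of $\Gamma_F$. Thus $\Gamma$ is an embedded one-dimensional $C^1$ manifold. Near each of its points, $G$ lies on exactly one side and the complement of $G$ is convex. The length of $\Gamma$ is at most $P(E;U)+P(F;U)<\infty$. Hence each component of $\Gamma$ is a closed curve or an open arc with both ends in $Z$.

We shall use the following observation. If $E$ and $F$ are blown up at points of $Z$, the limiting half-planes are nested and both have the origin on their boundary. They are therefore the same half-plane $H$, and

$$\text{every limit of points of the rescaled sets }G\text{ lies on }\partial H.\tag{9}$$

This shows that $\Gamma\neq\emptyset$. Indeed, since $G\ne U$ and $\overline G$ is compact, some disc in $G$ touches $\partial G$, and by (9) the point of contact is not in $Z$.

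The next lemma says that every arc ending in $Z$ forms a cusp with an arc of the other type.

**Lemma 2.4.** *There is $\delta>0$ with the following property. Take orthonormal coordinates centred at a point of $Z$. Suppose that $\Gamma_E$ contains the graph of a $C^1$ function $g$ on $(0,\ell)$, where $\ell\le\delta$, $g(0+)=0$ and $|g'|\le1$, and that $G$ lies locally above this graph. Then $\Gamma_F$ contains the graph of a $C^1$ function $h>g$ on $(0,\ell)$, the region between the graphs lies in $G$, and:*

1. *$h(0+)=0$ and $h'(0+)=g'(0+)$;*
2. *$g$ and $h$ are not both affine;*
3. *$(\ell,g(\ell-))\notin Z$.*

*The same holds with $\Gamma_E$ and $\Gamma_F$ exchanged.*

*Proof.* For $0<s<\ell$, put $a_s=(s,g(s))$ and

$$d(s)=\sup\{\tau>0:\ a_s+(0,\tau')\in G\text{ for all }0<\tau'<\tau\}>0.$$

When $d(s)$ is finite, $b_s=a_s+(0,d(s))$ belongs to $\partial G$.

Consider any sequence of such coordinates and graphs, together with abscissae $s_k\to0$, and write $a_k,b_k,d_k$ for the corresponding quantities. We pass to subsequences freely, and in particular assume that the coordinate directions converge.

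First blow up at the origin with scale $s_k$. The line $\partial H$ in (9) contains $0$ and a point $(1,m)$ with $|m|\le1$. If $d_k>cs_k$ for a fixed $c>0$, it would also contain $(1,m+c)$, which is impossible. Therefore $d_k/s_k\to0$.

Next blow up at $a_k$ with scale $d_k$. Since $d_k<s_k$, the boundary of the limit $H$ of the rescaled sets $E$ contains $0$ and a point $(-1,m')$ with $|m'|\le1$. Hence $(0,1)\notin\partial H$. Also $(0,1)\notin H$, because $b_k\notin E$. So there is $c>0$ such that $B_{cd_k}(b_k)$ misses $\overline E$ for large $k$. In particular $b_k\in\Gamma_F$.

The rescaled sets $F$ converge to a half-plane containing $H$, whose boundary is thus parallel to $\partial H$. Apply Lemma 2.3 to $U\setminus\overline F$ in $B_{cd_k}(b_k)$, with $\varepsilon$ arbitrarily small. It shows that the direction of the tangent to $\Gamma_F$ at $b_k$ converges to that of $\partial H$. For large $k$ this tangent is not vertical.

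The sequence was arbitrary. Hence there is $\delta>0$ such that, if $\ell\le\delta$, every $b_s$ is defined and is a point of $\Gamma_F$ with a nonvertical tangent. Moreover $d(s)=o(s)$ as $s\to0$.

Put $h=g+d$. Near $b_s$, the curve $\Gamma_F$ is the graph of a $C^1$ function. The set $G$ lies below this graph, since it contains the open segment $(a_s,b_s)$. That function coincides with $h$ near $s$, because $G$ lies above the graph of $g$ near $a_s$ and contains a neighbourhood of each compact part of the segment. Thus $h$ is $C^1$.

The complement of $G$ is locally convex, so $h$ is convex and $g$ is concave. Therefore $d=h-g$ is positive, convex and $o(s)$. It follows that $d'(0+)=0$ and that $d$ is nondecreasing and not affine. This proves assertions 1 and 2.

If $(\ell,g(\ell-))$ belonged to $Z$, the same reasoning from that end would give $d(\ell-)=0$, which is impossible. This proves assertion 3. The last statement follows from (7). □

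Let $\nu:\Gamma\to S^1$ be the outer normal of $E$ on $\Gamma_E$ and the outer normal of $F$ on $\Gamma_F$.

**Proposition 2.1.** *Either $S^1\setminus\nu(\Gamma)$ is at most countable, or $U=\mathbb T$ and every component of $\Gamma$ is a closed straight line.*

*Proof.* Orient $\Gamma$ with $G$ on its left. By local convexity of the complement of $G$, the vector $\nu$ can only turn clockwise along each component.

Suppose that $\nu$ omits uncountably many directions. On each component it then has a bounded monotone argument, so it has limits at the ends of each open arc. There are countably many such limits. Choose an omitted direction $e$ different from all of them, and let $\theta\in(0,2\pi)$ be the counterclockwise angle from $e$ to $\nu$. Then $\theta$ is nonincreasing along each component, and equal limits of $\nu$ give equal limits of $\theta$.

Assume that $\Gamma$ has an open arc $\alpha_0$ as a component. Near its terminal point, $\alpha_0$ is a graph as in Lemma 2.4. The lemma gives an open arc $\alpha_1$ of the other type, with an end at the same point and the same limit of $\nu$ there. Since $G$ lies between the two graphs, this is the initial end of $\alpha_1$.

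Repeating the construction, we obtain components $\alpha_0,\alpha_1,\dots$ of alternating types, and $\theta$ is nonincreasing along the whole chain. By assertion 2 of Lemma 2.4, $\theta$ decreases by a positive amount along any two consecutive arcs. So no arc occurs twice.

The lengths of the $\alpha_j$ are therefore summable, and so are their turning angles. For large $j$, the whole of $\alpha_j$ is then a graph as in Lemma 2.4, with both ends in $Z$. This contradicts assertion 3.

Hence all components are closed curves. On each of them the monotone function $\theta$ is constant, so the curve is straight. Since $\Gamma\ne\emptyset$, this requires $U=\mathbb T$. □

### 2.5. End of the proof

We exclude both alternatives of Proposition 2.1.

Suppose that $\nu$ omits at most countably many directions, and let $\mathcal N$ be the countable set in the admissibility condition for $D_0$. Discard every $e\in S^1$ such that $e$ or $-e$ is omitted by $\nu$, belongs to $\nu(\Gamma\cap\mathcal N)$, or is normal to a nondegenerate segment in $\Gamma$. Only countably many directions are discarded.

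For each remaining $e$, there are distinct points $x_\pm\in\Gamma\setminus\mathcal N$ with $\nu(x_\pm)=\pm e$. Near $x_\pm$, the complement of $G$ is convex and meets its tangent line only at $x_\pm$. Thus $G$, and hence $D_0$, contains a punctured half-disc as in the definition of a dent.

Moreover $x_\pm\notin D_0$. Otherwise $\eta$ would vanish near that point, Lemma 2.3 would apply on both sides of $\Gamma$, and $\Gamma$ would be straight there. So $x_+$ and $x_-$ are both dents of direction $e$ or $-e$. This contradicts admissibility.

Suppose now that $U=\mathbb T$ and that $\gamma\subset\Gamma$ is a closed straight line, say in $\partial E$. If $\gamma$ were not parallel to a side of $\Omega$, it would cross a mirror line obliquely. The symmetric set $\partial E$ would then contain two lines crossing at a point of $\Gamma_E$, contrary to Lemma 2.3. So $\gamma$ is parallel to a side. By compactness, $G$ contains a strip along one side of $\gamma$. The original mask then contains a band up to a null set, contrary to H4(b).

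Thus $u=v$, and Theorem 2.1 is proved. □

## 3. The case $N\ge3$

We call a hole $D_0$ *piecewise convex* if there is a set $S_0$ of Hausdorff dimension at most $N-2$ with the following property: near each $x\in\partial D_0\setminus S_0$, the hole lies in a half-space having $x$ on its boundary. Convex holes, polyhedral holes and the holes of a finite union of balls are examples.

**Theorem 3.1.** *Let $N\ge3$ and assume H1–H3. Suppose that every hole is piecewise convex and relatively compact in $\Omega$, and that one of the following holds:*

1. *$A=A_M$ and $u_0\in L^q(O)$ for some $q>N$;*
2. *$A$ is bounded from $L^p$ into $L^2$, and $A^*$ maps $L^2$ into $L^q$ for some $q>N$;*
3. *$A$ is bounded from $L^p$ into $L^2$, and there are no holes.*

*Then (1) has exactly one solution, and so has (2) for every $\lambda>0$.*

We use two published results.

- *Massari's theorem* [16]; see also [20]. The boundary of a set with curvature in $L^q$, $q>N$, is a $C^{1,\beta}$ hypersurface for some $\beta>0$, with the set on one side, outside a relatively closed singular set. The singular set is empty if $N\le7$ and has dimension at most $N-8$ otherwise.
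- *The boundary point lemma* [9], [19]. Let $d$ be $C^1$ on a closed ball and positive inside it. Suppose that $\operatorname{div}(\mathcal A\nabla d)=0$ weakly, with $\mathcal A$ symmetric, uniformly elliptic and Hölder continuous. Then $\nabla d\ne0$ at every boundary zero of $d$.

*Proof.* Suppose that $u\ne v$, and take $t,E,F$ as in Sect. 2.2. In case 3, the nonempty open set $F\setminus\overline E$ would lie in $D=\emptyset$. In case 2, $E$ and $F$ have curvature $\eta\in L^q$.

In case 1, both sets agree with $\{u>t\}$ in $O$. They therefore minimize $S\mapsto-\lambda\int_{S\cap O}(u-t)$ as well as $\Phi$. Adding the two functionals shows that they have curvature $\lambda(u_0-t)\chi_O\in L^q$.

So in cases 1 and 2, both sets have a curvature in $L^q$ that vanishes in $D$. Define $G,D_0,\Gamma,Z$ as in Sect. 2.2, and let $\Sigma$ be the union of the two singular sets.

*Step 1: $\Gamma\setminus\Sigma$ is a minimal hypersurface.* By (7), it suffices to consider $x\in\Gamma_E\setminus\Sigma$. In tangent coordinates centred at $x$, the set $E$ is locally the subgraph of some $g\in C^{1,\beta}$, and $G$ lies above the graph. Let $\Psi(\xi)=\xi/\sqrt{1+|\xi|^2}$. Upward variations leave the bulk term unchanged, so $\mu=-\operatorname{div}\Psi(\nabla g)$ is a nonnegative measure.

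If $x\in D_0$, downward variations also leave the bulk term unchanged, and $\mu=0$ near the origin. If $x\in\partial D_0\setminus S_0$, the supporting half-space locally contains $G$, so it must be $\{x_N>0\}$. Then $g\ge0=g(0)$. The strong maximum principle for weak supersolutions [10, Theorem 8.19], with coefficient $(1+|\nabla g|^2)^{-1/2}$, gives $g=0$ near the origin.

The hypersurface is thus minimal near each of its points outside $S_0$. In any such chart, $\mu$ is therefore supported on a set of dimension at most $N-2$. Testing $\mu=-\operatorname{div}\big(\Psi(\nabla g)-\Psi(\nabla g(y))\big)$ with a cut-off function gives $\mu(B_r(y))\le cr^{N-2+\beta}$. Hence $\mu=0$.

*Step 2: $Z\subset\Sigma$.* Near a point of $Z\setminus\Sigma$, the sets $E$ and $F$ are subgraphs of $C^{1,\beta}$ functions $g\le h$, with $g(0)=h(0)$. Locally, $G$ is the region between the graphs over a union $W$ of components of $\{h>g\}$, and $0\in\partial W$.

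Take a point of $W$ close to $0$, and the largest ball in $W$ centred there. Its boundary contains a point $y$ where $d=h-g$ vanishes. By Step 1, $d$ solves $\operatorname{div}(\mathcal A\nabla d)=0$ in this ball, with

$$\mathcal A=\int_0^1D\Psi(\nabla g+s\nabla d)\,ds.$$

The boundary point lemma gives $\nabla d(y)\ne0$. But $y$ is an interior minimum of the $C^1$ function $d\ge0$, a contradiction.

*Step 3.* We now know that $\partial G$ is compact and that $\partial G\setminus\Sigma$ is a minimal hypersurface. Its area in small balls of radius $r$ is at most $cr^{N-1}$, as one sees by comparing $E$ and $F$ with $E\setminus B_r$ and $F\setminus B_r$.

Cover $\Sigma\cap\partial G$ by finitely many balls with $\sum r_i^{N-2}<\varepsilon$. The area bound provides a cut-off $0\le\zeta\le1$ that vanishes near $\Sigma\cap\partial G$, equals one outside the doubled balls, and satisfies $\int_{\partial G}|\nabla\zeta|\le c\varepsilon$. The first variation of area along the field $\zeta(x)x$ gives

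$$(N-1)\int_{\partial G}\zeta\,d\mathcal H^{N-1}\le c\varepsilon.$$

Letting $\varepsilon\to0$, we find $\mathcal H^{N-1}(\partial G)=0$. This is impossible for a nonempty bounded open set. □

## 4. Inpainting with an arbitrary compact mask

For generic data, no condition on the shape of the holes is needed.

**Proposition 4.1.** *Let $N\ge2$, let $M\subset\Omega$ be compact, and let $\sigma>0$. The data for which (3) has exactly one solution form a dense $G_\delta$ subset of*

$$\mathcal U=\{f\in L^2(O):\ \min_c\|f-c\|_{L^2(O)}>\sigma\}.$$

*Proof.* As in [5], for $f\in\mathcal U$ the solutions of (3) are the minimizers of $J$ under the constraint $\|u-f\|_{L^2(O)}\le\sigma$. Indeed, such a minimizer is not constant. The constraint is active, since otherwise we could multiply $u$ by a factor less than one. The means agree, since otherwise adding a constant would make the constraint inactive.

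The minimum value is convex and locally bounded in $f$, hence continuous. If $f_k\to f$, any corresponding solutions are bounded in BV, and their $L^1$ limit points solve the problem for $f$. So the data having two solutions at $L^1$ distance at least $1/j$ form a closed subset of $\mathcal U$. This gives the $G_\delta$ property.

For density, it suffices to approximate a bounded $f\in\mathcal U$. Let $M_k$ be the union of the closed dyadic cubes of side $2^{-k}$ that meet $M$. Then $|M_k\setminus M|\to0$. For large $k$ we have $M_k\subset\Omega$, and H2 holds strictly for $f$ on $\Omega\setminus M_k$.

By Corollary 2.1 or Theorem 3.1, the problem with mask $M_k$ has a unique solution $u_k$. Truncation shows that $|u_k|\le\|f\|_\infty$. Put $f_k=f$ on $\Omega\setminus M_k$ and $f_k=u_k$ on $M_k\setminus M$. Then $f_k\to f$ in $L^2(O)$.

The function $u_k$ satisfies the inequality constraint for $(M,f_k)$. Every function satisfying it also satisfies the one for $(M_k,f)$. Hence $u_k$ is the only solution for $(M,f_k)$. □

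## 5. Some remarks about the assumptions

Let $\Omega=(-2,2)^2$. Suppose that a vector field $z$ satisfies $|z|\le1$ and has zero normal trace on $\partial\Omega$, and that $\eta=\operatorname{div}z$ is bounded, nonzero and vanishes in $M$. Let $E$ be a set with $P(E;\Omega)=\int_E\eta$. Take $u_0=\chi_E+\eta$ on $O$ and $\sigma=\|\eta\|_2$.

Assumption H2 holds, because

$$\|u_0-c\|_{L^2(O)}^2=\|\chi_E-c\|_{L^2(O)}^2+2P(E;\Omega)+\sigma^2.$$

The function $\chi_E$ is a competitor in (3), and every competitor satisfies

$$J(u)\ge\int_O\eta u\ge\int_O\eta u_0-\sigma^2=P(E;\Omega).$$

So $\chi_E$ solves (3), as does $\chi_F$ for any set $F$ that agrees with $E$ in $O$ and has the same perimeter.

**The constant $2\pi$ is sharp.** Let

$$M=\{x\in[-1,1]^2:\ (1-|x_1|)^2+(1-|x_2|)^2\ge1\}.$$

Its only hole is bounded by four quarter circles, and $\int\kappa^-=2\pi$. In the first quadrant, put

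$$\xi(x)=\big(\min(x_1-1,0),\ \min(x_2-1,0)\big),\qquad z=\frac{\xi}{\max(1,|\xi|^2)}.$$

Extend $z$ by $z(Rx)=-Rz(x)$, where $R$ is the reflection in either axis. Its normal component is continuous across the axes and vanishes on $\partial\Omega$.

The divergence $\eta$ is odd in each variable and vanishes in $M$. In the first quadrant, it equals $2$ on the quarter disc $(0,1)^2\setminus M$, equals $1$ on $(1,2)\times(0,1)$ and $(0,1)\times(1,2)$, and vanishes on $(1,2)^2$. For $E=\{x_1x_2>0\}\setminus M$ and $F=E\cup M$ we obtain

$$P(E;\Omega)=P(F;\Omega)=\pi+4=\int_E\eta.$$

Thus (3) has two distinct solutions. The strict inequality in (4) cannot be relaxed, and Proposition 4.1 does not extend to all data.

**A band can destroy uniqueness.** Let $M=\{|x_1|\le1\}$ and $z=(\min(1,2-|x_1|),0)$. Each set $\{x_1<a\}$ with $|a|\le1$ has perimeter $4$, which equals the integral of $\eta$ over it. These sets agree in $O$, so they all give solutions for one datum. The hole is convex, so neither relative compactness in H4(a) nor the exclusion of bands in H4(b) can simply be dropped.

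We do not claim that H3 and H4 are necessary for an individual operator. We also leave open whether case 1 of Theorem 3.1 holds for all data in $L^2$.
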